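# A Short Proof of Safety and Regret Bounds in Opponent Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe opponent modeling lets a player profit from an opponent's habits without trusting a single estimate of them. Wang et al. (2011) respond to the worst strategy in a Kullback-Leibler ball around the observed action frequencies. In finite normal-form games with a stationary opponent, their rule is safe with high probability. With their confidence schedule, it also has expected regret $\mathcal O(\sqrt{T\ln T})$ and approaches the best responses. We give a shorter proof of these guarantees. Its main step applies the arithmetic-geometric mean inequality to the coordinatewise minimum and maximum of two strategies. It needs no imported concentration bound, no minimax theorem and no Pinsker inequality. The leading constant of the regret bound is at least halved, once a missing absolute value in the original is restored. We also derive safety and convergence in finite tree-structured stochastic games with known rewards and transitions and a stationary opponent, where convergence requires every reachable state to be visited infinitely often.

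## Introduction

Opponent modeling trades a guaranteed payoff for the chance of a better one. A minimax strategy ignores the opponent's past actions, while fictitious play (Brown 1951) trusts their frequencies however few have been observed. McCracken and Bowling (2004) limit the risk by restricting the player to strategies with a bounded worst-case loss. More recently, Li and Huang (2026) certify each candidate strategy before it is played. Wang et al. (2011) instead keep a confidence set of opponent strategies and maximize the worst-case payoff over it. Their analysis imports a concentration theorem of Seldin and Tishby (2010), uses a saddle point of the restricted game, and combines Pinsker's inequality with the triangle inequality.

Parts of that analysis can be shortened with known tools. The concentration bound follows from the method of types (Csiszár 1998). The saddle point can be avoided by the pessimism argument of robust optimization, as in Theorem 3.1 of Zeng and Lam (2022). Together these give the simplest proof we can assemble from earlier work. However, that proof still has to convert divergences into distances, which it leaves to Pinsker's inequality.

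In this paper, we remove that dependence by working with likelihoods throughout. Replacing two strategies by their coordinatewise minimum and maximum preserves the product of their likelihoods. If the strategies are at total variation distance $d$, the new vectors have masses $1-d$ and $1+d$. The product is therefore at most $(1-d^2)^N$ times the squared maximum likelihood of the $N$ observations, so two likely strategies must be close. Safety, regret and convergence then follow from one chain of inequalities and a count of the possible frequencies.

The ingredients are not new. The minimum-maximum device comes from a classical proof of the inequality of Bretagnolle and Huber (1979), recounted by Canonne (2022). We run it with a third distribution as the reference. The resulting inequality is contained in the work of Sason (2015), who derives it by minimizing Rényi divergences. Our contribution is the short, complete derivation of the game-theoretic guarantees.

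## Safe Learning in Normal-Form Games

The player has a finite reward matrix $\mathbf R$, and the opponent has $k$ actions. We write $x,y$ for mixed strategies of the player and $p,q$ for those of the opponent, which lie in the simplex $\Delta$. The minimax payoff and the regret of $x$ against $q$ are

$$v=\max_y\min_{q\in\Delta}y^T\mathbf Rq,\qquad r(x,q)=\max_y\,(y-x)^T\mathbf Rq .$$

Let $\tau$ be the largest entry of $\mathbf R$ minus the smallest, so that $r(x,q)\le\tau$. An opponent is *stationary* with strategy $p$ if each of its actions is drawn from $p$, independently of the past and of the player's current action.

### δ-Safe Models as Likelihood Sets

Let $w=(a_1,\dots,a_N)$ be the observed actions, with $N\ge1$ and empirical distribution $\tilde p$. For $0<\delta\le1$, the model of Wang et al. is

$$\Omega=\{q\in\Delta:\mathrm{KL}(\tilde p\,\|\,q)\le\varepsilon\},\qquad \varepsilon=\frac{(k-1)\ln(N+1)-\ln\delta}{N}.$$

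For any nonnegative vector $u$, put $L_w(u)=\prod_{n=1}^N u(a_n)$. Since $N\,\mathrm{KL}(\tilde p\|q)=\ln\big(L_w(\tilde p)/L_w(q)\big)$, the model is the likelihood set

$$\Omega=\{q\in\Delta: L_w(q)\ge\theta L_w(\tilde p)\},\qquad \theta=e^{-N\varepsilon}=\frac{\delta}{(N+1)^{k-1}}.$$

It is compact and contains $\tilde p$.

We use two properties of the model, each derived in a few lines in the first appendix. The *coverage bound* says that, against a stationary opponent with strategy $p$,

$$\Pr(p\notin\Omega)\le\delta. \tag{1}$$

The *width bound* says that, for any observations, any $q,q'\in\Omega$ and any $y$,

$$y^T\mathbf R(q-q')\le\tau\rho,\qquad\text{where } \rho=\sqrt{1-e^{-2\varepsilon}}\le\sqrt{2\varepsilon}. \tag{2}$$

### δ-Safe Counter-Strategies

The player uses any strategy

$$x\in\arg\max_y\min_{q\in\Omega}y^T\mathbf Rq .$$

We write $x_t$ for the strategy computed from $t$ observations. The main result consists of three guarantees.

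**(A) Safety.** *Against a stationary opponent with strategy $p$, with probability at least $1-\delta$,*
$$x^T\mathbf Rp\ \ge\ \min_{q\in\Omega}x^T\mathbf Rq\ \ge\ v .$$

**(B) Regret.** *Against the same opponent, $\mathbb E[r(x,p)]\le\tau\sqrt{2\varepsilon}+\delta\tau$. If $x_t$ uses $\delta=C/(t+1)$ for a constant $0<C\le1$, then*
$$\sum_{t=1}^T\mathbb E[r(x_t,p)]\le 2\tau\sqrt{2T\big(k\ln(T+1)-\ln C\big)}+C\tau\ln(T+1).$$

**(C) Convergence.** *Let $\delta$ be fixed or equal to $C/(t+1)$. If the opponent's strategies, which may depend on the history, converge almost surely to $p$, then almost surely $r(x_t,p)\to0$ and $x_t$ approaches the set of best responses to $p$.*

For every $q\in\Omega$ and every $y$, the definition of $x$ and the width bound give

$$x^T\mathbf Rq\ \ge\ \min_{q'\in\Omega}x^T\mathbf Rq'\ \ge\ \min_{q'\in\Omega}y^T\mathbf Rq'\ \ge\ y^T\mathbf Rq-\tau\rho. \tag{3}$$

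When $y$ is a minimax strategy, the third term is at least $v$. When $y$ is a best response to $q$, the outer terms give $r(x,q)\le\tau\rho$. Thus $x$ is both safe and nearly optimal against every member of the model. It remains to choose the member.

First take $q=p$, which is allowed with probability at least $1-\delta$ by (1). This proves (A). It also proves the first bound in (B), because the regret never exceeds $\tau$. With $\delta=C/(t+1)$ we have $\varepsilon=(k\ln(t+1)-\ln C)/t$. The second bound follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}(t+1)^{-1}\le\ln(T+1)$.

Next take $q=\tilde p$, which is always allowed. Then

$$r(x_t,p)\le\tau\rho+r(x_t,p)-r(x_t,\tilde p).$$

Under the assumptions of (C) we have $\rho\to0$. We also have $\tilde p\to p$ almost surely, by the strong law that averages of uniformly bounded martingale differences tend to zero almost surely (Hall and Heyde 1980). Since $r$ is uniformly continuous, $r(x_t,p)\to0$. Every limit point of $x_t$ is therefore a best response to $p$, and compactness gives (C).

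## Extension to Stochastic Games with Finitely Many Stages

Wang et al. also apply their rule to a finite tree of states $\mathcal S$ with root $s_0$ and at most $H$ stages. The rewards $\mathbf R^s$ and transition probabilities $P_s$ are known, and we let $\beta$ bound the absolute value of all rewards. A strategy specifies a distribution at each state, and $V(y,q)$ denotes the expected total reward.

Fix $\delta$. Each state has a model $\Omega^s$, with width $\rho_s$, built from its own observations with parameter $\delta/|\mathcal S|$. At an unvisited state the model is the whole simplex and $\rho_s=1$. Working upward from the leaves, where the sum below is empty, the player computes

$$\mathbf Q^s=\mathbf R^s+\sum_{s'}P_s(s'\mid\cdot,\cdot)\,U(s'),\qquad U(s)=\max_{y^s}\min_{q^s\in\Omega^s}(y^s)^T\mathbf Q^sq^s,$$

and takes a maximizer as $x^s$.

Suppose the opponent is stationary at each state, with strategy $p=(p^s)$, and let $y^*$ be a best response to $p$. The second appendix shows that, with probability at least $1-\delta$, the bounds

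$$V(x,p)\ge\max_y\min_qV(y,q),\qquad V(y^*,p)-V(x,p)\le2H\beta\;\mathbb E_{y^*,p}\sum_{s\text{ visited}}\rho_s \tag{4}$$

hold in all repetitions simultaneously, however the player explores. The expectation is over one play of $y^*$ against $p$. Moreover, the regret of $x$ tends to zero almost surely, provided that every state reachable against $p$ is visited infinitely often.

These statements concern $x$ itself. Mixing in exploration with probability $\xi$ at each state changes the payoff by at most $2H^2\beta\xi$.

## Evaluation

We first compare the proof with its predecessors, and then examine its constants in two small games.

### Ingredients of the Proofs

| Step | Wang et al. (2011) | Assembled from earlier work | This paper |
|---|---|---|---|
| Coverage | cited theorem | counting types | counting types |
| Comparison with the best response | saddle point | pessimism | pessimism |
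| Width of the model | Pinsker twice, triangle inequality | Pinsker twice, triangle inequality | arithmetic-geometric means |

The last step carries the gain over the assembled proof. Its full derivation is about as long as the application of Pinsker's inequality that it replaces, and it leaves no inequality between divergences to be proved elsewhere. The only result cited for (A)–(C) is the strong law, which is needed just for (C).

### A Game in Which the Width Is Attained

Let $k=2$ and $\tilde p=(\frac12,\frac12)$. The model is then given by $4q_1q_2\ge e^{-2\varepsilon}$, that is, by $|q_1-\frac12|\le\rho/2$. Let $\mathbf R$ have rows $(1,0)$ and $(c,c)$ with $c=(1-\rho)/2$, so that $\tau=1$. Every strategy has worst-case payoff $c$ over $\Omega$, so the second row is a valid choice of $x$. Its regret against $q_1=(1+\rho)/2$ is exactly $\rho$. Hence the constant $\tau\rho$ in (3) cannot be reduced.

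### A Game with Negative Rewards

Wang et al. state the bound $4\beta\sqrt{2\varepsilon}+\delta\tau$, where $\beta$ is the largest entry of $\mathbf R$. Their argument needs $\beta$ to be the largest *absolute* entry. The two definitions agree for the matrices in their experiments. With the absolute value, $\tau\le2\beta$, so (B) implies their bound with $2$ in place of $4$.

Without the absolute value, their bound can fail. Let $\mathbf R$ have rows $(0,-1)$ and $(-1,0)$, and take $p=(1,0)$, $t=1$ and $C=\frac12$. Then $\delta=\frac14$ and $\Omega=\{q:q_1\ge\frac18\}$. The unique counter-strategy is $(\frac12,\frac12)$. Its regret is $\frac12$, whereas the printed bound equals $\frac14$.

## Conclusions

We derived the safety, regret and convergence guarantees of Wang et al. from the likelihood form of their model. A count shows that the model covers a stationary opponent, and the arithmetic-geometric mean inequality shows that it is narrow. One chain of inequalities turns these facts into all three guarantees. We did not analyze their change-detection procedure, which they support by experiments.

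## Derivation of the Coverage and Width Bounds

**Coverage.** Let $G$ be the set of possible empirical distributions of $N$ actions. Each is determined by $k-1$ counts, so $\theta|G|\le\delta$. If $p\notin\Omega$, then $L_w(p)<\theta L_w(\tilde p)$, where $\tilde p\in G$. Summing over the sequences $w$ for which this happens gives (1):

$$\Pr(p\notin\Omega)\le\theta\sum_{g\in G}\sum_wL_w(g)=\theta|G|\le\delta .$$

**Width.** For any nonnegative vector $u$, the arithmetic-geometric mean inequality gives

$$\ell(u):=\left(\frac{L_w(u)}{L_w(\tilde p)}\right)^{1/N}\le\frac1N\sum_{n=1}^N\frac{u(a_n)}{\tilde p(a_n)}\le\sum_au(a),$$

because each observed action $a$ occurs $N\tilde p(a)$ times. Let $m$ and $M$ be the coordinatewise minimum and maximum of $q,q'\in\Omega$. Their masses add up to $2$, so we may call them $1-d$ and $1+d$. Since $q(a)q'(a)=m(a)M(a)$ for every $a$,

$$e^{-2\varepsilon}\le\ell(q)\,\ell(q')=\ell(m)\,\ell(M)\le(1-d)(1+d).$$

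Hence $d\le\rho$. The vectors $q-m$ and $q'-m$ are nonnegative with mass $d$, and the entries of $y^T\mathbf R$ differ by at most $\tau$. Therefore $y^T\mathbf R(q-q')\le\tau d\le\tau\rho$, which is (2). ∎

## Derivation of the Bounds for Stochastic Games

**Coverage at all sample sizes.** The number of visits to a state depends on earlier observations, so we need (1) for all $N$ at once, with $\delta$ fixed. We use the standard mixture argument (Ville 1939; see Lindon and Malek 2020 for multinomial data).

Consider the process that, after $N$ actions with counts $N_a$, chooses $a$ with probability $(N_a+1)/(N+k)$. It produces $w$ with probability

$$\lambda(w)=\frac{(k-1)!\prod_aN_a!}{(N+k-1)!}=\frac1{n_w|G|},$$

where $n_w=N!/\prod_aN_a!$ counts the rearrangements of $w$ and $|G|=\binom{N+k-1}{k-1}$. All rearrangements have the same probability under $\tilde p$, so $n_wL_w(\tilde p)\le1$. Thus $p\notin\Omega$ implies

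$$L_w(p)<\theta|G|\,\lambda(w)\le\delta\lambda(w).$$

Among the sequences at which $p$ is excluded for the first time, none is a prefix of another. Their $\lambda$-probabilities therefore sum to at most one, and $p$ is ever excluded with probability at most $\delta$.

The opponent's actions at successive visits to $s$ can be read from an independent sequence with law $p^s$, drawn in advance. Apply the bound to each such sequence with $\delta/|\mathcal S|$. With probability at least $1-\delta$, we then have $p^s\in\Omega^s$ for all states at all times.

**Payoffs.** The terms $U(s)$ telescope along a play. Hence, for any $y$ and $q$,

$$V(y,q)-U(s_0)=\mathbb E_{y,q}\sum_{s\text{ visited}}\big[(y^s)^T\mathbf Q^sq^s-U(s)\big].$$

Suppose $q^s\in\Omega^s$ for all $s$. The entries of $\mathbf Q^s$ lie in $[-H\beta,H\beta]$, and we apply (3) to this matrix in three ways.

1. For $y=x$, every bracket is nonnegative, so $V(x,q)\ge U(s_0)$.
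2. For any $y$, let $\bar q^s$ minimize $(y^s)^T\mathbf Q^s\bar q^s$ over $\Omega^s$. Every bracket for $(y,\bar q)$ is nonpositive, so $U(s_0)\ge V(y,\bar q)$. Hence $U(s_0)$ is at least the minimax payoff.
3. For any $y$, every bracket for $(y,q)$ is at most $2H\beta\rho_s$.

Taking $q=p$ proves (4).

For convergence, take $q^s$ to be the empirical distribution at visited states and $p^s$ at the others. Almost surely, $q^s$ is supported within the support of $p^s$, so a play against $q$ visits only states reachable against $p$. If all those states are visited infinitely often, then $q\to p$ almost surely and their widths tend to zero. By items 1 and 3, the regret of $x$ against $q$ tends to zero. Since $V$ is a polynomial on a compact set, so does its regret against $p$. ∎
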